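# Minimax Theory and Sequential Testing for Linear Contrasts under Arbitrary Bandit Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential trials are commonly run until the observed information reaches a planned level. We determine, up to universal constants, what level is needed to test a linear contrast of $d$ arm means when the allocation rule is arbitrary. Consider Gaussian arms with known variances, error probabilities $\alpha\le0.05$, and information $I$ no smaller than that of a single pull. With $L=\log(1/\alpha)$, the smallest effect $\Delta$ detectable under every rule satisfies $\Delta^2I\asymp L+\sqrt{dL}$, whereas classical planning gives $\Delta^2I\asymp L$. The lower bound covers all tests, including those that know the rule. A single test that uses only the final means and sample sizes, and is valid for every rule, needs $\Delta^2I\asymp L+d$. We also find the minimax detectable effect for each guaranteed list of ordered armwise standard errors. The optimal order is attained by clipping the changes in each running mean between doublings of its sample size. This test can be monitored continuously. It is valid in finite samples for sub-Gaussian rewards with known scale bounds, with arbitrary cross-arm dependence inside bounded batches. For fixed $\alpha$, a variant keeps the order $\sqrt d$ under known fourth-moment bounds.

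## 1 Introduction

Adaptive experiments use incoming outcomes to decide both which arm to sample and when to stop. Group sequential theory connects these decisions through the observed information, the reciprocal of the nominal variance of the estimated effect (Lan and DeMets, 1983; Jennison and Turnbull, 2000). To detect an effect $\Delta$ with level $\alpha$ and power $1-\eta$, one collects information

$$I_{\max}=(z_\alpha+z_\eta)^2/\Delta^2,\tag{1}$$

with an allowance for interim looks. Here $z_\alpha$ is the upper normal quantile. Neither the allocation rule nor the number of arms appears in (1).

This approach is justified for several families of rules. Robbins and Siegmund (1974) treated location-invariant rules for two normal arms, and Zhu and Hu (2010) treated rules with interior limiting proportions. Yang, Yan and Jiang (2026) obtained the canonical Brownian limit for an urn bandit, in which some arms are sampled sublinearly. They plan by (1) for general contrasts, including weighted objectives and comparisons with an average of controls. They also regard power at a given information level as roughly common to all algorithms that admit valid inference.

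Many bandit algorithms, however, fail the stability condition of Lai and Wei (1982) that underlies the usual normal approximation (Praharaj and Khamaru, 2025; Chen and Lu, 2026; Han, 2026). Weighting and debiasing restore normality under conditions on exploration or batching (Deshpande et al., 2018; Zhang et al., 2020; Hadad et al., 2021). Chen and Andrews (2023) study optimal inference conditional on the realized design.

For unrestricted rules, the closest upper bound is that of Kaufmann and Koolen (2021). Their interval for a contrast of $d$ arms projects a joint confidence region, and so needs information of order at least $d/\Delta^2$. In adaptive linear regression, a loss of a factor $d$ is unavoidable (Khamaru et al., 2021; Lattimore, 2023). Those lower bounds use covariates that mix coordinates, which a multi-armed bandit cannot do. To our knowledge, the correct order for bandits was unknown between $1$ and $d$.

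We settle this question for the hypothesis

$$H_0:\ \beta^\top\mu\le0\qquad\text{versus}\qquad H_1:\ \beta^\top\mu\ge\Delta.\tag{2}$$

Table 1 places the answer among earlier results. The contributions are as follows.

(i) For Gaussian arms with known variances, we identify the minimax detectable effect for every guaranteed list of ordered standard errors, none exceeding that of a single pull. At fixed error rates, it follows that the information requirement has order $\sqrt d/\Delta^2$. The lower bound uses one deterministic rule that is known to the analyst. Thus no recalibration or debiasing can rescue (1) in general.

(ii) We construct a sequential test of optimal order that uses no knowledge of the rule and no assignment probabilities. It covers sub-Gaussian rewards with known scales and cross-arm dependence in bounded batches. A variant covers bounded fourth moments.

(iii) In the Gaussian model, a test based on final means and counts needs information of order $d/\Delta^2$ if it must be valid for all rules. The order in which the rewards arrived is therefore worth a factor $\sqrt d$.

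Section 2 defines the process and the test problem. Section 3 gives the test and the minimax theorem. Section 4 treats information planning and monitoring, and Section 5 discusses limitations. All proofs are in the Appendix.

**Table 1.** Dependence of the required information on $d$, at fixed effect and error rates.

| | Allocation | Order in $d$ | Matching lower bound |
|---|---|---|---|
| Yang, Yan and Jiang (2026) | urn bandit, asymptotically | $1$ | not addressed |
| Kaufmann and Koolen (2021) | arbitrary | at least $d$ | none in $d$ |
| Theorem 4.2 | arbitrary | $d$ | rule-free tests of final means and counts |
| **Theorem 4.1** | **arbitrary** | $\sqrt d$ | **all tests, with the rule known** |

## 2 Bandit Process and Test Problem

### 2.1 The Process for Adaptive Allocation

At stage $n$, the rule chooses the number $X_{nk}$ of pulls of each arm $k\in\{1,\dots,d\}$. The choice is measurable with respect to the past $\mathcal F_{n-1}$, which includes any randomization. Put $S_{nk}=\sum_{t\le n}X_{tk}$. Let $\xi_{k1},\xi_{k2},\dots$ be the rewards of arm $k$ in order of arrival, and let $\bar\xi_k(s)$ be the mean of the first $s$.

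**Assumption 1.** At most $N$ distinct arms are pulled in a stage. Given $\mathcal F_{n-1}$, the new rewards of arm $k$ are i.i.d. from a fixed law $P_k$ with mean $\mu_k$. Their joint law across arms is unrestricted.

**Assumption 2.** For known $\sigma_k>0$ and all real $t$, $\ \mathbb E e^{t(\xi_{k1}-\mu_k)}\le e^{t^2\sigma_k^2/2}$.

**Assumption 3.** For known $\sigma_k>0$, $\ \mathbb E(\xi_{k1}-\mu_k)^4\le\sigma_k^4$.

Assumption 1 includes the shared latent environment of Yang, Yan and Jiang (2026) when the reward law does not change over time. Assumptions 2 and 3 are alternatives. The *Gaussian model* is the case of one pull per stage and $P_k=\mathcal N(\mu_k,\sigma_k^2)$, with $\sigma_k$ known.

### 2.2 Hypothesis and Detectable Effect

Write $\theta=\beta^\top\mu$. We assume that every $\beta_k\ne0$, since other arms can be absorbed into $\mathcal F_n$. Define the armwise standard errors and the observed information by

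$$b_k=|\beta_k|\sigma_k,\qquad u_{nk}=\frac{b_k}{\sqrt{S_{nk}}},\qquad I_n=\Big(\sum_{k=1}^d u_{nk}^2\Big)^{-1}.$$

In the Gaussian model, $I_n$ is the usual information of the Wald statistic. For dependent batches, it omits the covariance terms. Until every arm has been pulled, $I_n=0$ and no test is made.

Throughout, $b_*=\min_kb_k$, $\ 0<\alpha\le0.05$ and $L=\log(1/\alpha)$. The letter $c$ without subscripts denotes a positive universal constant, which may change between occurrences.

A *design* is an allocation rule with an almost surely finite stopping time $\tau$. In the Gaussian model, its *detectable effect* is the infimum of those $\Delta$ for which some test of (2) has both error probabilities at most $\alpha$. The test may use the whole record and may be tailored to the design. For a class $\mathcal D$ of designs, let $\Delta^*(\mathcal D)$ be the supremum of their detectable effects. We study two classes.

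**a) Guaranteed standard errors.** For $u_1\ge\dots\ge u_d>0$, the class $\mathcal D(u)$ contains the designs whose $k$th largest final standard error is always at most $u_k$, for every $k$. The data may decide which arm takes which rank.

**b) Planned information.** The class $\mathcal D(I)$ contains the designs that stop at the first stage with $I_n\ge I$.

## 3 Minimax Theory and Statistical Inference

### 3.1 The Effective Standard Error

For $\ell\ge1$, put $m=\lceil\sqrt{d\ell}\,\rceil$. For a positive vector $u$ with ordered entries $u_{(1)}\ge\dots\ge u_{(d)}$, define

$$W_\ell(u)=\sqrt\ell\,\|u\|_2+\sum_{k=1}^{m\wedge d}u_{(k)}\sqrt{1+2\log(m/k)}.\tag{3}$$

The first term is the classical one. The second is a sorted $\ell_1$ norm of the kind used by Bogdan et al. (2015), restricted to the $m$ least precise arms.

**Theorem 3.1.** *In the Gaussian model, let $b_*\ge u_1\ge\dots\ge u_d>0$. Then*

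$$c\,W_L(u)\le\Delta^*(\mathcal D(u))\le22\,W_L(u).$$

The two inequalities follow from Theorems 3.3 and 3.2, respectively.

**Remark 1.** For fixed $\alpha$, three cases show the range of (3).

- If all standard errors are equal, then $W_L(u)\asymp\|u\|_2$.
- If all but one are negligible, then $W_L(u)\asymp\sqrt{1+\log d}\,\|u\|_2$.
- If about $\sqrt d$ are equal and the rest are negligible, then $W_L(u)\asymp d^{1/4}\|u\|_2$.

The last case is extreme. Indeed, $m!\ge(m/e)^m$ gives $\sum_{k\le m}\{1+2\log(m/k)\}\le3m$. Since $m\le2\sqrt{d\ell}$, the Cauchy–Schwarz inequality yields

$$W_\ell(u)\le(\sqrt\ell+\sqrt{3m})\|u\|_2\le\big\{7(\ell+\sqrt{d\ell})\big\}^{1/2}\|u\|_2.\tag{4}$$

### 3.2 Construction of the Test Statistic

A sample mean at size $2^j$ equals the first reward plus the changes at successive doublings. Define

$$D_{kj}=\beta_k\{\bar\xi_k(2^j)-\bar\xi_k(2^{j-1})\}\quad(j\ge1),\qquad v_{kj}=b_k2^{-j/2}\quad(j\ge0).$$

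Given $\varepsilon>0$, let $J_k$ be the largest $j\ge1$ with $v_{kj}\ge\varepsilon$, and put $J_k=0$ if there is none. Write $[x]_a$ for $x$ clipped to $[-a,a]$. For thresholds $a_{kj}>0$, set

$$T_n=\sum_{k=1}^d\Big(\beta_k\xi_{k1}+\sum_{\substack{1\le j\le J_k\\2^j\le S_{nk}}}[D_{kj}]_{a_{kj}}\Big),\qquad B_n=\sum_{k=1}^d\ \sum_{\substack{1\le j\le J_k\\2^j>S_{nk}}}a_{kj}.\tag{5}$$

Each $D_{kj}$ is a difference between two exchangeable half-samples. It is therefore symmetric even for skewed rewards, and clipping leaves its mean at zero. If every arm reached $2^{J_k}$ pulls, $T_n$ would be unbiased. The rule can withhold some terms, but those terms sum to at most the observable amount $B_n$ in absolute value.

Telescoping over doublings is familiar from unbiased simulation (Rhee and Glynn, 2015). Here it serves to bound the effect of selection.

Given a target precision $w>0$, take $\ell=NL$, $\ m=\lceil\sqrt{d\ell}\,\rceil$, and

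$$\varepsilon=\frac wm,\qquad\lambda=\frac\ell w,\qquad a_{kj}=2\max\Big\{\lambda v_{kj}^2,\ v_{kj}\sqrt{1+2\log(v_{kj}/\varepsilon)}\Big\}.\tag{6}$$

**Algorithm 1** (clipped sequential test).

1. Set $w=\Delta/22$ and compute (6).
2. After each stage of the allocation rule, update $T_n$ and $B_n$.
3. If $T_n\ge B_n+4w$, reject $H_0$ and stop.
4. Otherwise, if $W_\ell(u_n)\le w$, stop without rejecting.

### 3.3 Power Analysis

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, and use (6). For every allocation rule,*

$$\mathbb P(\exists n:\ T_n-\theta\ge B_n+4w)\le\alpha,\qquad\mathbb P(\exists n:\ \theta-T_n\ge B_n+4w)\le\alpha.\tag{7}$$

*Moreover, $B_n\le7w$ whenever $W_\ell(u_n)\le w$. Consequently, Algorithm 1 has level $\alpha$, and when $\theta\ge\Delta$ it stops without rejecting with probability at most $\alpha$.*

For single pulls, the stopping criterion in Step 4 cannot be relaxed by more than a constant factor.

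**Theorem 3.3.** *In the Gaussian model, let $b_*\ge u_1\ge\dots\ge u_d>0$. There is a nonrandomized design in $\mathcal D(u)$, of bounded length, with the following property. Every test that rejects with probability at most $\alpha$ at $\mu=0$ has power at most $1/2$ at some $\mu$ with $\theta\ge c\,W_L(u)$.*

The main design in the proof monitors many overlapping groups of about $\sqrt{dL}$ arms. When the evidence that one group is shifted first reaches a threshold, it stops sampling that group and samples all the others. It stops at a point where the identity of a shifted group would be fairly clear, but the existence of a shift is still in doubt. When the coefficients are negative, as for an average of controls, this is a rule that drops apparently inferior arms.

## 4 Sequential Tests under Arbitrary Allocation

### 4.1 Information Planning

**Theorem 4.1.** *In the Gaussian model, let $I\ge b_*^{-2}$. Then*

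$$c\,\frac{L+\sqrt{dL}}{I}\le\Delta^*(\mathcal D(I))^2\le3388\,\frac{L+\sqrt{dL}}{I}.$$

*The lower bound remains true if the power need only exceed $1/2$. More generally, under Assumptions 1 and 2, Algorithm 1 stops no later than the first stage with*

$$I_n\ge3388\,(NL+\sqrt{dNL})/\Delta^2.$$

The lower bound holds for arbitrarily large $I$, so it is not a small-sample effect.

**Remark 2.** The dependence on $N$ is also of the right order. Let all $b_k$ be equal and let $N$ divide $d$. Form groups of $N$ Gaussian arms that are pulled together and have identical weighted rewards $\beta_k\xi_{ki}$. This is a Gaussian model with $d/N$ arms and information $I_n/N$. Theorem 4.1 then gives the requirement

$$\Delta^2I\ge cN\big(L+\sqrt{dL/N}\big)=c\big(NL+\sqrt{dNL}\big).$$

### 4.2 Tests Based on Final Means and Counts

Let $\hat\mu_\tau$ be the vector of final sample means. A *summary test* is a single, possibly randomized, function of $(S_\tau,\hat\mu_\tau)$ that has level $\alpha$ under every design in $\mathcal D(I)$.

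**Theorem 4.2.** *In the Gaussian model, let $I\ge b_*^{-2}$ and $r=\{(d+L)/I\}^{1/2}$.*

*(a) Every summary test has power at most $1/2$ for some design in $\mathcal D(I)$ and some $\mu$ with $\theta\ge cr$.*

*(b) Rejecting when $\beta^\top\hat\mu_\tau\ge2r$ defines a summary test with power at least $1-\alpha$ whenever $\theta\ge4r$.*

The pair $(S_\tau,\hat\mu_\tau)$ determines the likelihood function up to a constant. Part (a) therefore covers terminal Wald tests, likelihood ratio tests and Bayes factors, when they are calibrated without reference to the rule. Robins and Ritov (1997) found a related failure of likelihood-based inference in a different setting.

### 4.3 Unlimited Monitoring and Heavy Tails

For $j\in\mathbb Z$, put

$$\alpha_j=\frac{\alpha}{5(1+|j|)^2},\qquad\ell_j=N\log(1/\alpha_j),\qquad w_j^2=7\big(\ell_j+\sqrt{d\ell_j}\big)2^{-j}.$$

Let $T_n^{(j)}$ be the statistic (5)–(6) built from $(\alpha_j,w_j)$.

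**Corollary 4.3.** *Suppose that Assumptions 1 and 2 hold. With probability at least $1-\alpha$, for all $n$ with $I_n>0$ and for $j=\lfloor\log_2I_n\rfloor$,*

$$|T_n^{(j)}-\theta|\le42\big\{(\ell_j+\sqrt{d\ell_j})/I_n\big\}^{1/2}.$$

The width of this confidence sequence grows as $d^{1/4}$, compared with at least $d^{1/2}$ for the projected regions of Kaufmann and Koolen (2021).

**Theorem 4.4.** *Suppose that Assumptions 1 and 3 hold. For any $\lambda>0$, use (5) with $\varepsilon=1/\lambda$ and $a_{kj}=\lambda v_{kj}^2$. With probability at least $1-\alpha$,*

$$|T_n-\theta|\le\frac{2\lambda}{I_n}+\frac4\lambda\sqrt{\frac{Nd}\alpha}\qquad\text{for all }n.\tag{8}$$

*Take $\lambda=16\sqrt{Nd/\alpha}/\Delta$, reject when $T_n$ exceeds the right side of (8), and otherwise stop once $I_n>128\sqrt{Nd/\alpha}/\Delta^2$. Then both error probabilities are at most $\alpha$.*

## 5 Discussion

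Observed information does not by itself determine the attainable power of a bandit experiment. In the Gaussian model it can overstate the usable information by a factor of order $\sqrt d$, and by no more. The quantity $W_L$ identifies the guarantees on standard errors for which this loss can occur.

Our constants are not optimized, and the upper and lower constants are far apart. We claim no numerical advantage for small $d$. The least favourable rule is built for the proof, and we do not claim that Thompson sampling or the urn bandit incurs the same loss. Exact constants, estimated scales, drifting means and nonlinear functionals remain open.

## Appendix A: Technical Results and Proofs

We use Ville's inequality: a nonnegative supermartingale $Q_n$ satisfies $\mathbb P(\exists n:Q_n\ge x)\le\mathbb EQ_0/x$.

### A.1 A single arm

Drop the index $k$ and let the rewards be an i.i.d. sequence. Put $\rho_j=D_j-[D_j]_{a_j}$ and $E=\beta\{\bar\xi(2^J)-\mu\}$. The error of the completed estimate is

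$$R=\beta\xi_1+\sum_{j=1}^J[D_j]_{a_j}-\beta\mu=E-\sum_{j=1}^J\rho_j.$$

By the choice of $J$, we have $v_J^2<2\varepsilon^2$ and $\sum_{j=1}^J\varepsilon^2/v_j^2\le2$.

Let $\mathcal H_j$ be generated by the unordered first $2^j$ rewards and by all later rewards. The variables $E$ and $D_i$, $i>j$, are $\mathcal H_j$-measurable. Swapping the two halves of the first $2^j$ rewards changes the sign of $D_j$. Hence

$$\rho_j\text{ is conditionally symmetric given }\mathcal H_j.\tag{9}$$

In particular, $\mathbb ER=0$, and $E,\rho_1,\dots,\rho_J$ are orthogonal.

**Lemma A.1.** *Under Assumption 2, with the thresholds in (6), $\ \mathbb Ee^{\pm\lambda R}\le e^{3\lambda^2\varepsilon^2}$.*

*Proof.* We treat the plus sign; the other follows by negating the rewards. The first step is a standard use of conditional symmetry (de la Peña, 1999). Since $e^{-x}/\cosh x=1-\tanh x$, conditioning successively on $\mathcal H_1,\dots,\mathcal H_J$ and using (9) gives

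$$\mathbb E\prod_j\frac{e^{-2\lambda\rho_j}}{\cosh(2\lambda\rho_j)}=1.$$

By Cauchy–Schwarz,

$$(\mathbb Ee^{\lambda R})^2\le\mathbb E\Big[e^{2\lambda E}\prod_j\cosh(2\lambda\rho_j)\Big].\tag{10}$$

Let $t_j=a_j/v_j^2$, so that $t_j\ge2\lambda$. The power series of $\cosh$ and the identity $|\rho_j|=(|D_j|-a_j)_+$ give

$$\cosh(2\lambda\rho_j)\le1+\frac{4\lambda^2}{t_j^2}\{\cosh(t_j\rho_j)-1\}\le1+\frac{4\lambda^2}{t_j^2}e^{-t_ja_j}\cosh(t_jD_j).\tag{11}$$

The variables $E,D_1,\dots,D_J$ are linear forms in the centered rewards, with orthogonal coefficient vectors. Assumption 2 therefore gives, for all real $s_0,\dots,s_J$,

$$\mathbb E\exp\Big(s_0E+\sum_js_jD_j\Big)\le\exp\Big(\tfrac12s_0^2v_J^2+\tfrac12\sum_js_j^2v_j^2\Big).$$

Insert (11) in (10) and expand. The result is a positive combination of such exponentials, so

$$(\mathbb Ee^{\lambda R})^2\le e^{2\lambda^2v_J^2}\prod_j\Big(1+\frac{4\lambda^2v_j^4}{a_j^2}e^{-a_j^2/(2v_j^2)}\Big).$$

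Because $a_j^2\ge4v_j^2\{1+2\log(v_j/\varepsilon)\}$, the $j$th factor is at most $1+e^{-2}\lambda^2\varepsilon^4/v_j^2$. The right side is thus at most $\exp\{(4+2e^{-2})\lambda^2\varepsilon^2\}$. ∎

**Lemma A.2.** *Under Assumption 3, with $\varepsilon=1/\lambda$ and $a_j=\lambda v_j^2$, we have $\mathbb ER^2\le15/\lambda^2$.*

*Proof.* Put $x=\lambda b$ and $s=2^j$, where $1\le j\le J$. Then $2\le s\le x^2$ and $|\rho_j|=(b/s)(|U|-x)_+$. Here $U$ is a sum of $s/2$ i.i.d. symmetric variables $Y$ with $\mathbb EY^2\le2$ and $\mathbb EY^4\le8$.

Write $U=U'+U''$, where $U'$ sums the terms $Y\mathbf 1\{|Y|\le x\}$. Expanding the moments gives

$$\mathbb E(U'')^2\le4s/x^2,\qquad\mathbb E(U')^6\le4sx^2+60s^2+15s^3\le4sx^2+45s^3.$$

For $y\ge0$ we have $(y-x)_+\le4y^3/(27x^2)$, and $(4/27)^2<1/45$. Hence

$$\mathbb E(|U|-x)_+^2\le\frac{2\,\mathbb E(U')^6}{45x^4}+2\,\mathbb E(U'')^2\le\frac{2s^3}{x^4}+\frac{9s}{x^2}.$$

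Thus $\mathbb E\rho_j^2\le\lambda^{-2}(2s/x^2+9/s)$. These bounds sum to at most $13/\lambda^2$. Add $\mathbb EE^2\le2/\lambda^2$ and use orthogonality. ∎

### A.2 Proofs of Theorem 3.2, Corollary 4.3 and Theorem 4.4

For a function $F$ of the reward sequence of arm $k$, let $\mathbb E_{k,n}F$ be its integral when the first $S_{nk}$ rewards are held at their observed values and the rest are i.i.d. from $P_k$. By Assumption 1, this is an $\mathcal F_n$-martingale for integrable $F$.

Let $T_{nk}$ and $B_{nk}$ be the contributions of arm $k$ to (5). For every continuation of its rewards,

$$|T_{nk}-\beta_k\mu_k-R_k|\le B_{nk}.\tag{12}$$

*Proof of Theorem 3.2.* Put $Q_n=\prod_k(\mathbb E_{k,n}e^{\lambda R_k})^{1/N}$. At most $N$ factors change in a stage, and their indices are known beforehand. The conditional Hölder inequality therefore shows that $Q_n$ is a supermartingale. This is a sequential form of the argument of Finer (1992).

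Lemma A.1 and $m^2\ge d\ell$ give $Q_0\le\exp(3d\lambda^2\varepsilon^2/N)\le e^{3L}$. By (12),

$$Q_n\ge\exp\{\lambda(T_n-\theta-B_n)/N\}.$$

The first event in (7) thus forces $Q_n\ge e^{4L}$ for some $n$, which has probability at most $e^{-L}=\alpha$. The second event is handled with $-\lambda$.

Every scale $v_{kj}$ appearing in $B_{nk}$ satisfies $\varepsilon\le v_{kj}<u_{nk}$. Summing geometric series gives

$$B_n\le4\lambda\|u_n\|_2^2+7\sum_{k:\,u_{nk}>\varepsilon}u_{nk}\sqrt{1+2\log(u_{nk}/\varepsilon)}.$$

Suppose that $W_\ell(u_n)\le w$. Then $\lambda\|u_n\|_2^2\le\sqrt\ell\|u_n\|_2$. Also $ku_{n(k)}\le w$ for $k\le m\wedge d$, that is, $u_{n(k)}/\varepsilon\le m/k$. In particular, no arm of rank beyond $m$ enters the last sum. Comparison with (3) gives $B_n\le7W_\ell(u_n)\le7w$.

The level follows from the first bound in (7). Now let $\theta\ge22w$. Outside the second event in (7), any stage with $W_\ell(u_n)\le w$ has $T_n>11w\ge B_n+4w$, so the test rejects. ∎

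Since $W_L$ is nondecreasing in each coordinate, the choice $w=W_L(u)$ gives the upper bound of Theorem 3.1.

*Proof of Corollary 4.3.* We have $\sum_j2\alpha_j<\alpha$, so (7) can be applied to all $j$ at once. If $2^j\le I_n<2^{j+1}$, then (4) gives $W_{\ell_j}(u_n)\le w_j$. The error is then at most $11w_j$, and $11\sqrt{14}<42$. ∎

*Proof of Theorem 4.4.* The martingale $M_n=\sum_k\mathbb E_{k,n}R_k$ starts at zero, and each increment involves at most $N$ arms. Cauchy–Schwarz, orthogonality of martingale increments and Lemma A.2 give

$$\mathbb EM_n^2\le N\sum_k\mathbb E(\mathbb E_{k,n}R_k)^2\le15Nd/\lambda^2.$$

By Kolmogorov's maximal inequality, $\sup_n|M_n|\le4\sqrt{Nd/\alpha}/\lambda$ with probability at least $1-\alpha$. By (12), $|T_n-\theta-M_n|\le B_n\le2\lambda/I_n$. This proves (8). For the stated $\lambda$ and $I_n$, the right side of (8) is less than $\Delta/2$, which gives the last claim. ∎

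### A.3 Proof of Theorem 3.3

It suffices to give a design for each of the two terms of $W_L(u)$, and to use the one for the larger term.

**The first term.** Pull arm $k$ exactly $\lceil b_k^2/u_k^2\rceil$ times. Since $u_k\le b_k$, the resulting standard errors $\tilde u_k$ satisfy $V=\sum_k\tilde u_k^2\ge\|u\|_2^2/2$. Compare $\mu=0$ with the vector given by $\beta_k\mu_k=\theta\tilde u_k^2/V$. By the Neyman–Pearson lemma, the power is at most $\Phi(\theta/\sqrt V-z_\alpha)$. This equals $1/2$ at $\theta=z_\alpha\sqrt V\ge c\sqrt L\|u\|_2$.

Let $C_0$ be a large universal constant. If $d<C_0L$, then (4) shows that the first term dominates up to a constant, and the proof is complete. Assume from now on that $d\ge C_0L$.

**Step 1: the alternatives.** Let $m=\lceil\sqrt{dL}\,\rceil\le d$ and $q=\lfloor d/m\rfloor$. Then $m/q\le2m^2/d\le8L$. Choose $m$ disjoint blocks of $q$ arms. With $\gamma=10^{-7}$, put

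$$t_k=\gamma\{1+2\log(m/k)\},\qquad H_1=\sum_{k\le m}t_k,\qquad H_2=\sum_{m/2<k\le m}t_k,$$

$$h=H_1/2+H_2/4,\qquad M=\lfloor e^h\sqrt\alpha\rfloor.$$

Then $\gamma m\le H_1\le3\gamma m$ and $\gamma m/2\le H_2\le H_1$. Since $m\ge\sqrt{C_0}\,L$, we can fix $C_0$ so that $M\ge100$ and $768/(\gamma m)\le0.01$.

For arm $i$ in block $k$, let $n_i=\lceil b_i^2/u_k^2\rceil\le2b_i^2/u_k^2$ and $g_i=\sqrt{t_k/n_i}$. A *word* $A=(A_1,\dots,A_m)$ selects one arm from each block. Its mean vector has $\beta_i\mu_i=b_ig_i$ on the selected arms and zero elsewhere. For every word,

$$\theta\ge\sqrt{\gamma/2}\,\sum_{k\le m}u_k\sqrt{1+2\log(m/k)}.\tag{13}$$

Define $K(A,A')=\exp\big(2\sum_kt_k\mathbf 1\{A_k=A'_k\}\big)$. An integral comparison gives

$$\sum_{k\le m}(e^{2t_k}-1)\le m\Big(\frac{e^{2\gamma}}{1-4\gamma}-1\Big)\le7\gamma m.$$

For two independent uniform words, it follows that

$$\mathbb EK(A,A')=\prod_k\Big(1+\frac{e^{2t_k}-1}q\Big)\le e^{56\gamma L}\le\alpha^{-0.01}.$$

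By averaging, there is a fixed list of words $A^1,\dots,A^M$ with

$$\frac1M\sum_r\sum_{r'\ne r}K(A^r,A^{r'})\le M\alpha^{-0.01}.\tag{14}$$

Write $\mathbb P_r$ for the law under $A^r$ and $\mathbb P_0$ for the law under $\mu=0$. Let $\Lambda_r$ be their running log likelihood ratio. Under $\mathbb P_r$, each pull of an arm $i$ of $A^r$ adds an independent $\mathcal N(g_i^2/2,g_i^2)$ variable to $\Lambda_r$. Other pulls add nothing.

**Step 2: the design.**

- *Phase I.* Pull each arm $i$ of every block $n_i$ times.
- *Phase II.* In a fixed order, give each arm $i$ in the blocks $k>m/2$ another $n_i$ pulls. Halt this phase after the first pull at which some $\Lambda_r\ge h$. Let $\hat r$ be the smallest such index.
- *Phase III.* Never pull the arms of $A^{\hat r}$ again. Sample every other arm until its standard error is at most $u_d$. If no word was selected, do this for all arms.

After Phase I, every arm of block $k$ has standard error at most $u_k$. The design therefore belongs to $\mathcal D(u)$. It is nonrandomized and has bounded length.

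**Step 3: the true word is usually selected.** Let $G_r$ be the event that $\hat r=r$ and that $\Lambda_r\le h+0.01$ at the halt. To bound $\mathbb P_r(G_r^c)$, imagine Phase II continued to its end. If $G_r$ fails, one of three things occurs.

*(a) Either $\Lambda_r\ge h$ at the end of Phase I, or $\Lambda_r<h$ at the end of Phase II.* At these times the means of $\Lambda_r$ are $h-H_2/4$ and $h+H_2/4$. Both variances are at most $6\gamma m$. By Chebyshev's inequality, the total probability is at most $768/(\gamma m)\le0.01$.

*(b) Starting Phase II below $h$, the process $\Lambda_r$ first crosses $h$ with overshoot above $0.01$.* A Phase II increment is $X\sim\mathcal N(g^2/2,g^2)$ with $g^2\le3\gamma$. Its survival function is log-concave, so for every $y\ge0$,

$$\frac{\mathbb P(X>y+0.01)}{\mathbb P(X\ge y)}\le\frac{\mathbb P(X>0.01)}{\mathbb P(X\ge0)}\le2\cdot10^4\,\mathbb EX^2\le0.01.$$

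Summing over the crossing step bounds the probability of (b) by $0.01$.

*(c) Some $\Lambda_{r'}$ with $r'\ne r$ reaches $h$.* Under $\mathbb P_r$, a pull multiplies $e^{\Lambda_{r'}}$ by an independent factor. Its mean is $e^{g_i^2}$ if the arm $i$ belongs to both words, and $1$ otherwise. Thus $e^{\Lambda_{r'}}$ is a submartingale with final mean at most $K(A^r,A^{r'})$. By Doob's inequality and (14), the probability of (c), averaged over $r$, is at most $e^{-h}M\alpha^{-0.01}\le\alpha^{0.49}$.

Together these bounds give

$$\frac1M\sum_r\mathbb P_r(G_r^c)\le0.02+\alpha^{0.49}.\tag{15}$$

**Step 4: change of measure.** On $G_r$, every pull after the halt has the same law under $\mathbb P_r$ and $\mathbb P_0$. The likelihood ratio of the entire record is therefore at most $e^{h+0.01}$. The events $G_r$ are disjoint and determined by the record. For any test $\psi$ with $\mathbb E_0\psi\le\alpha$,

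$$\frac1M\sum_r\mathbb E_r[\psi\mathbf 1_{G_r}]\le\frac{e^{h+0.01}}M\,\alpha\le1.03\sqrt\alpha.$$

By (15), the average power is at most $1.03\sqrt\alpha+\alpha^{0.49}+0.02$, which is below $1/2$ for $\alpha\le0.05$. Some word therefore has power below $1/2$, and (13) completes the proof. ∎

Overlap calculations like that in Step 1 are standard in sparse detection (Addario-Berry et al., 2010; Collier et al., 2017), where the scale $\sqrt d$ also appears. Step 4 is Wald's (1945) likelihood ratio argument. The choice of halting point was suggested by the all-or-nothing transition in sparse recovery (Reeves et al., 2019).

### A.4 Proof of Theorem 4.1

The upper bounds follow from Theorem 3.2 and (4), since $7\cdot22^2=3388$.

For the lower bound, let $m'=\lceil\sqrt{dL}\,\rceil\wedge d$. Take $u_k=(2m'I)^{-1/2}$ for $k\le m'$, and $u_k=(2dI)^{-1/2}$ otherwise. Then $u_1\le b_*$ and $\|u\|_2^2\le1/I$. Either $m'\ge\sqrt{dL}$ or $L\ge\sqrt{dL}$, so

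$$W_L(u)^2\ge\frac{L+m'}{2I}\ge\frac{L+\sqrt{dL}}{4I}.$$

The design of Theorem 3.3 ends with information at least $I$. Stop it when the information first reaches $I$. A test on this shorter record is also a test on the full record, so the power bound still holds. ∎

### A.5 Proof of Theorem 4.2

*(a)* Theorem 4.1 supplies the bound $c\sqrt{L/I}$. It remains to obtain $c\sqrt{d/I}$ for $d\ge200$.

For $k<d$, put $n_k=\lceil2dIb_k^2\rceil$ and $u_k=b_k/\sqrt{n_k}$. Then $1/(4dI)\le u_k^2\le1/(2dI)$. Let $a=\Phi^{-1}(3/4)$ and $f(x)=\min\{\phi(x-a),\phi(x+a)\}$, where $\phi$ is the standard normal density. Note that $\int f=1/2$.

We define two scenarios, indexed by $s\in\{-1,1\}$. Draw independent signs $e_k$ with $\mathbb P(e_k=s)=2/3$. Set $\beta_k\mu_k=ae_ku_k$ for $k<d$, and set $\mu_d=0$. For a large integer $p$, run the following design.

1. Pull each arm $k<d$ exactly $n_k$ times, and let $x_k=\beta_k\bar\xi_k(n_k)/u_k$.
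2. If $e_k=s$, freeze arm $k$ with probability $f(x_k)/\phi(x_k-sa)$.
3. Bring every unfrozen arm $k<d$ to $pn_k$ pulls.
4. Pull arm $d$ until $I_n\ge I$.

For each fixed $s$ and sign vector, this is a design in $\mathcal D(I)$. The information is zero before the last step, and the first $d-1$ arms contribute at most $1/(2I)$ to its reciprocal.

In both scenarios, a frozen arm has $x_k$ with subdensity $2f/3$. In both, an arm is unfrozen with a given sign with probability $1/3$. Conditional on that event, its centered and standardized reward sum is a variable whose law does not depend on $p$, plus an independent $\mathcal N(0,p-1)$ variable. The total variation distance of this sum from $\mathcal N(0,p-1)$ tends to zero as $p\to\infty$.

The arms $k<d$ are independent, and the final step depends on them only through their counts. Hence the two laws of $(S_\tau,\hat\mu_\tau)$ merge in total variation as $p\to\infty$.

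Put $U=a\sum_{k<d}u_k\ge c\sqrt{d/I}$. In scenario $s$, the contrast has mean $sU/3$ and variance at most $2U^2/(d-1)$. By Chebyshev's inequality, a summary test rejects in scenario $-1$ with probability at most $\alpha+18/(d-1)<0.15$.

Suppose that its power exceeded $1/2$ for all designs whenever $\theta\ge U/6$. It would then reject in scenario $1$ with probability at least $\frac12\{1-72/(d-1)\}>0.3$. For large $p$ this is a contradiction.

*(b)* Realize the rewards as independent i.i.d. sequences. For $\lambda>0$, let

$$Z_k=\sup_{s\ge1}\big[\beta_k\{\bar\xi_k(s)-\mu_k\}-\lambda b_k^2/s\big]_+.$$

Ville's inequality for the exponential martingale with parameter $2x/b_k^2$ gives $\mathbb P(Z_k>x)\le e^{-2\lambda x}$. Hence $\mathbb Ee^{\lambda Z_k}\le2$. By independence, $\sum_kZ_k<(d+L)/\lambda$ with probability at least $1-\alpha$. On that event,

$$\beta^\top\hat\mu_\tau-\theta<\lambda/I+(d+L)/\lambda.$$

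The right side equals $2r$ when $\lambda=\sqrt{I(d+L)}$. The same bound holds for the negative error, and the two bounds give the level and the power. ∎
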